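# The Price of Serving Deliveries First in Random Vehicle Routing with Back Hauls: A Transition at Capacity √(log N)

Claude

*Autonomous unpublished manuscript*

A warehouse serves $N$ customers with vehicles of capacity $q=o(\sqrt N)$. The locations are drawn independently from a continuous positive density on a square, and each customer requires, with equal probability, a unit delivery or a unit back haul. We determine the second-order term of the minimum total route length, both for arbitrary feasible routes and for routes that finish their deliveries before collecting anything. If $\log N/(4\pi q^2)$ tends to a finite limit $T$, the cost in excess of the radial cost, divided by $\sqrt N$, converges to a constant. That constant is the value of a stochastic control problem of horizon $T$, whose terminal cost is defined by a local routing problem. As a consequence, serving deliveries first multiplies the excess by a factor that tends to $1$ when $q=o(\sqrt{\log N})$, and to exactly $\sqrt2$ when $q/\sqrt{\log N}\to\infty$.

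## 1. INTRODUCTION

A truck that unloads all its goods before collecting any is easy to load and to schedule. It also drives past back-haul customers whom some vehicle must visit later. A distributor who adopts this rule should know what it costs.

In the vehicle-routing problem with delivery and back-haul options (VRPDB), delivery customers receive goods from a warehouse and back-haul customers send goods to it. The load of a vehicle may never exceed $q$, and the total length of the routes is to be minimized. We call the unrestricted policies *mixed*. A policy is *deliveries-first* if, on every route, all deliveries precede all back hauls.

Anily [3] bounds the cost of every mixed policy from below by a radial term plus an assignment term, and constructs a deliveries-first policy within $O(\sqrt N)$ of that bound. The rule is therefore asymptotically optimal on random instances whenever $q=o(\sqrt N)$. However, the radial term, of order $N/q$, is paid by every policy. Route design affects only the *excess* over that term, and the error $O(\sqrt N)$ can be as large as the whole excess.

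We determine the excess when the two types of customer are equally likely and have the same density $\rho$, continuous and positive on a square. Requirements are of unit size. Suppose that $q=o(\sqrt N)$ and $\log N/(4\pi q^2)\to T<\infty$. We prove that the optimum over either class of policies is

$$\frac1q\sum_{i=1}^N|X_i|+\bigl(U(T)+o(1)\bigr)\sqrt N\int\sqrt\rho ,$$

where $X_i$ is the location of customer $i$ relative to the warehouse, and the function $U$ depends only on the class. The two classes compare as follows.

| Capacity | Limit of (deliveries-first excess)/(mixed excess) |
|---|---|
| $q\ll\sqrt{\log N}$ | $1$ |
| $\log N/(4\pi q^2)\to T\in(0,\infty)$ | a continuous function of $T$ |
| $\sqrt{\log N}\ll q\ll\sqrt N$ | $\sqrt2$ |

Two kinds of travel make up the excess. Vehicles move between neighboring customers, and they carry free space from areas with a random surplus of deliveries to areas with a surplus of back hauls. One edge can serve both purposes. We therefore define the cost of serving a region *while carrying a prescribed flow of free space through it*, and then optimize that flow over all larger scales.

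The first line of the table follows from [3] and known results on random matching. The expansion and the other two lines are, to our knowledge, new. Like the traveling-salesman constant of [5], the local cost is defined by a limit, and we have no closed form for it. Unequal proportions or distributions of the two types are not treated.

Section 2 collects notation and basic estimates. Section 3 constructs the local cost and proves the identity behind the factor $\sqrt2$. Section 4 analyzes the flow of free space. Sections 5 and 6 give matching lower and upper bounds, and Section 7 states the main theorem.

## 2. NOTATION, PRELIMINARIES, AND RELATED LITERATURE

The warehouse is at the origin. We use the following notation.

- $\rho$ = a continuous positive probability density on a closed square $\Omega$, and $\Lambda=\int_\Omega\sqrt\rho$.
- $X_1,\dots,X_N$ = independent locations with density $\rho$.
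- $\sigma_i=-1$ for a delivery and $+1$ for a back haul. The signs are fair, independent, and independent of the locations.
- $V^{\rm mix},V^{\rm df}$ = the optimal mixed and deliveries-first costs.
- $\mathcal E=V-q^{-1}\sum_i|X_i|$ = the excess.
- $T_N=\log N/(4\pi q^2)$.

A statement without a superscript applies to both classes. The letter $C$ denotes a constant that may change from line to line.

The radial bound originates with Haimovich and Rinnooy Kan [9]. Tour partitioning is analyzed for growing capacities in [11], and for back hauls in [12]. Ajtai, Komlós, and Tusnády [1] found the order $\sqrt{N\log N}$ of the planar assignment cost. Its analysis through the Poisson equation was proposed in [7] and carried out in [2, 6]. Armegioiu, Goldman, Grotto, and Trevisan [4] obtained the exact constant on the torus for all power costs, by means of a martingale control problem; see [10] for the square. Section 4 adapts their representation to the convex costs that arise from routing.

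A *current* is a finite $\mathbb R^2$-valued measure $A$, with total mass $|A|$. Examples are vector fields and oriented segments $[z,z']$. Its *boundary* is defined by $\int u\,d(\partial A)=\int\nabla u\cdot dA$. For a boundary, or a signed measure $\nu$ of total charge zero, let

$$\|\nu\|=\sup\Bigl\{\int u\,d\nu:\ u\in C^1,\ |\nabla u|\le1\Bigr\}.$$

Thus $\|\partial A\|\le|A|$. If $\nu$ consists of finitely many integer point masses, then by assignment duality $\|\nu\|$ is the least total length of oriented segments with boundary $\nu$.

For a customer set $Y$ put $\xi_Y=\sum_{i\in Y}\sigma_i(\delta_{X_i}-\delta_0)$, and write $\xi$ when $Y$ is the whole sample. The assignment cost $f(M)$ of [3] is $\|\xi\|$.

A *tour* $\tau$ is a sequence of stops $z_1,\dots,z_{2q}$ with signs $\sigma_i$, such that the free space $f_i=-\sum_{l\le i}\sigma_l$ is nonnegative and $f_{2q}=0$. In the class df the first $q$ signs must be negative. Any feasible route becomes a tour when we add dummy deliveries at its beginning and dummy back hauls at its end, all located at the warehouse.

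Let $r(z)=|z|$ and $\Delta_i=z_{i+1}-z_i$. The *cost* and the *current* of a tour are

$$c(\tau)=r(z_1)+\sum_{i<2q}|\Delta_i|+r(z_{2q})-\frac1q\sum_i r(z_i),\qquad m(\tau)=\sum_{i<2q}\frac{f_i}{q}[z_i,z_{i+1}].\tag{1}$$

Note that $\partial m(\tau)=q^{-1}\sum_i\sigma_i\delta_{z_i}$. Summation by parts gives $c(\tau)=\sum_{i<2q} c_i$, where

$$c_i=|\Delta_i|-\Bigl(1-\frac iq\Bigr)\bigl(r(z_{i+1})-r(z_i)\bigr)\ \ge\ \Bigl(1-\Bigl|1-\frac iq\Bigr|\Bigr)|\Delta_i|\ \ge\ \frac{f_i}q|\Delta_i|.\tag{2}$$

We also use these formulas with $r(z)=e\cdot z$ for a unit vector $e$. A stop $z_i$ is *central* if $q/2\le i\le3q/2$.

LEMMA 1: Every tour satisfies $|m(\tau)|\le c(\tau)$ and $\sum|\Delta_i|\le2c(\tau)+2\,{\rm diam}(\tau)$. If $z$ is any stop and $z'$ is central, then
$$r(z)-r(z')+|z-z'|\le6c(\tau).$$

PROOF: The first inequality follows from (2). For $i<q$ we have $|\Delta_i|-(r(z_{i+1})-r(z_i))\le2c_i$, and for $i\ge q$ the same holds with the increment of $r$ reversed. Summing gives the second inequality, and also $r(z)-r(z_q)+|z-z_q|\le2c(\tau)$. Finally, $|z_q-z'|\le2c(\tau)$ by (2). □

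The next lemma is the main estimate of [3]. We include a proof to show that its constant is independent of $q$.

LEMMA 2: For a customer set $Y$ within distance $R$ of the warehouse,
$$\|\xi_Y\|/q\le\mathcal E^{\rm mix}(Y)\le\mathcal E^{\rm df}(Y)\le\|\xi_Y\|/q+CR\sqrt{|Y|}.$$

PROOF: The tours of a policy have total cost equal to its excess, and their total current has boundary $\xi_Y/q$. Lemma 1 gives the lower bound.

For the upper bound, pad both types with dummies to the same multiple of $q$. Order each type along a path of length $O(R\sqrt{|Y|})$, and cut it into blocks of $q$. An optimal assignment induces a $q$-regular bipartite multigraph on the blocks, which splits into $q$ perfect matchings. Each assigned pair forms a triangle with the warehouse. In one of the matchings these triangles have total perimeter at most $(\sum_Y|X_i|+\|\xi_Y\|)/q$. Follow them, delivery end first, and serve each block by a closed walk of at most twice its length. □

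LEMMA 3: Let a signed sequence be split into a front and a rear. Suppose that each sign occurs between $q-d$ and $q+d$ times, no initial segment of the front has sum above $d$, and no final segment of the rear has sum below $-d$. Then the sequence can be made a tour by $O(d)$ deletions and $O(d)$ insertions. The inserted deliveries may be placed anywhere in the front, and the inserted back hauls anywhere in the rear. If the front has at most $d$ back hauls and the rear at most $d$ deliveries, the tour can be made deliveries-first.

PROOF: Delete stops until each sign occurs at most $q$ times. Scan the front forward, deleting each back haul that would make the running sum positive. Scan the rear backward, deleting each delivery that would make its running sum negative. In the last case of the lemma, delete instead all back hauls of the front and all deliveries of the rear. The insertions restore both totals to $q$ and preserve the conditions on the running sums. □

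We need two probabilistic facts. First, if $k$ points lie within distance $R$ of a point $z$ and carry independent fair signs, then

$$E\Bigl\|\sum\sigma_i(\delta_{X_i}-\delta_z)\Bigr\|\le CR\sqrt{k\log(k+1)}.\tag{3}$$

This is the matching upper bound of [1, 6]. It also follows from (10) and (11) below, which use only the randomness of the signs.

Second, let $F$ be a function of a Poisson sample of mean size $\nu$, and suppose that adding a point changes $F$ by at most $\lambda$. Then, by [14], with an absolute constant $c_0>0$,

$${\rm Var}\,F\le\lambda^2\nu,\qquad P(|F-EF|>t)\le2e^{-c_0t^2/(\lambda^2\nu)}\quad(0<t\le\lambda\nu).\tag{4}$$

Suppose that $F$ also depends, with Lipschitz constant $O(\nu)$, on a parameter in a fixed bounded finite-dimensional set. Applying (4) on a finite net gives

$$E\sup|F-EF|=o(\nu)\qquad(\nu\to\infty).\tag{5}$$

Our last preliminary says that a current is nearly constant at most scales. It is a finite version of the blow-up method of [8]. For a square $Q$ of area $|Q|$ let

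$$\bar A_Q=A(Q)/|Q|,\qquad Z_Q(A)=A1_Q-\bar A_Q1_Q .$$

Let $\omega_Q(\nu)$ be the supremum that defines $\|\nu\|$, restricted to functions supported inside $Q$. An *$(s,n)$-grid* has mesh $2^ls$, with $l$ uniform on $\{1,\dots,n\}$, and a uniformly random translation.

LEMMA 4: Given $M$ and $\varepsilon>0$, there is an $n$ with the following property. If $A$ is carried by a square $Q_0$ of side at least $2^ns$, then the squares of an $(s,n)$-grid satisfy
$$E\sum_{Q:\,|A1_Q|\le M|Q|}\bigl(\|\partial Z_Q(A)\|-C\omega_Q(\partial A)\bigr)^+\le\varepsilon(|A|+|Q_0|),$$
where $C$ is absolute.

PROOF: Let $Q$ have side $\ell$, and divide it into $4^b$ equal subsquares $Q'$. Given a test function $u$, let $v$ be its mollification at radius $\delta\ell$. Let $\chi$ be a cutoff supported inside $Q$, equal to $1$ except in a boundary layer of width $\delta\ell$. The gradients of $\chi(u-v)$ and $(1-\chi)(u-v)$ are bounded by an absolute constant. Testing $Z=Z_Q(A)$ against $v$ and these two functions gives

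$$\|\partial Z\|\le\sum_{Q'}|Z(Q')|+C2^{-b}\delta^{-1}|Z|+C\omega_Q(\partial A)+C|Z1_{\rm layer}|.$$

Summed over $Q$, the last term has expectation at most $C\delta|A|$, and the second is at most $C2^{-b}\delta^{-1}|A|$. Choose $\delta$ small and then $b$ large.

For the first term, take the grids of different meshes to be nested. Let $A^{(l)}$ be the field of averages at mesh $2^ls$, and put $I_l=\int(\sqrt{1+|A^{(l)}|^2}-1)$. This quantity is nonincreasing in $l$ and lies in $[0,|A|]$. Hence $E(I_{l-b}-I_l)\le b|A|/n$.

In the squares under consideration, all subsquare averages are at most $4^bM$, and on that range the integrand is uniformly convex. By Cauchy–Schwarz, the first terms have expected sum at most $C_{b,M}(|A||Q_0|/n)^{1/2}$. Choose $n$ large. □

## 3. THE REGIONAL PROBLEM

A *plan* $S$ is a finite family of tours, together with a one-to-one assignment of some stops to customers of the same position and sign. A *defect* is an unassigned stop or an unassigned customer. Write $c(S)$, $m(S)$, and ${\rm def}(S)$ for the total cost, the total current, and the number of defects.

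Let $Q$ be a square, $j\in\mathbb R^2$, and $\lambda>0$, and compute costs with $r(z)=e\cdot z$. The *regional problem* is

$$H(Q,j)=\inf_S\bigl\{c(S)+\lambda\,{\rm def}(S)+\|\partial(j1_Q-m(S))\|\bigr\},$$

where $S$ ranges over the plans inside $Q$ for the customers of $Q$. The last term charges for the part of the flow $j$ that the tours fail to carry.

Adding a customer changes $H$ by at most $\lambda$, and $H$ is $|Q|$-Lipschitz in $j$. Lemma 1 and the empty plan give

$$|Q||j|\le H(Q,j)\le|Q||j|+\lambda\,\#Q,\tag{6}$$

where $\#Q$ is the number of customers in $Q$. A nearly optimal plan therefore has $O(\#Q+|Q|)$ stops when $\lambda$ is fixed and $j$ is bounded.

Let $h_{q,\lambda,K}(e,j)=EH(Q,j)/|Q|$ for an axis-parallel square of side $Kq$ containing a unit-intensity Poisson sample with fair signs.

THEOREM 1: For all $\lambda,K>0$, the limit $h_{\lambda,K}=\lim_{q\to\infty}h_{q,\lambda,K}$ exists. Moreover, there is a convex, even, 1-Lipschitz function $h_\lambda(j)\ge|j|$ such that, for every rotation $R$,
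$$h_{\lambda,K}(Re_1,Rj)\ge h_\lambda(j),\qquad \lim_{K\to\infty}h_{\lambda,K}(Re_1,Rj)=h_\lambda(j).$$
Here $e_1=(1,0)$, and the convergence is uniform in $R$ and for bounded $j$.

PROOF: Fix $\lambda,K,e,j$, and let $a=\liminf_qh_{q,\lambda,K}(e,j)$. From a good plan for one large capacity $q$ we build plans for all much larger capacities. The parameters are chosen in the order $\varepsilon$ (small), then $b,n,s,q,k$ (large). Constants written $C_\varepsilon$ may depend on $\varepsilon$.

*Step 1: Classes.* Take $q$ with $h_{q,\lambda,K}\le a+\varepsilon$, a sample in a square $Q_0$ of side $Kq$, and a nearly optimal plan. With probability close to $1$ its value is at most $(a+2\varepsilon)|Q_0|$ and it has $O(q)$ tours. Discard the tours of cost above $q/\varepsilon$. By Lemma 1 this raises the value by $O(\varepsilon q^2)$, and each remaining tour has length at most $C_\varepsilon q$.

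Cut every tour into $n$ consecutive *stages*, each having length and number of stops at most $C_\varepsilon q/n$. The *type* of a tour records the endpoints of its stages and the number of stops of each sign in each stage, all rounded to multiples of $q/n^2$. A *class* $\gamma$ consists of the $t$-th stages of all tours of one type. The number of classes is bounded independently of $q$, and each class lies in a set of diameter $C_\varepsilon q/n$. Let $A_\gamma$ be the sum of the oriented stages in $\gamma$.

*Step 2: Small squares.* Lay an $(s,n')$-grid, where $n'$ is given by Lemma 4 with $M=1/\varepsilon$ and with tolerance $\varepsilon$ divided by the bound on the number of classes. Call a grid square $Q$ *ordinary* if it lies in $Q_0$ and the length of the plan in $Q$, plus its number of stops there, is at most $|Q|/\varepsilon$. The *data* of $Q$ are the classes that visit it, the vectors $j_\gamma=A_\gamma(Q)/|Q|$, and the numbers of stops of each class and sign.

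Given such data and any sample in $Q$, consider an auxiliary problem. For each listed class choose oriented polygonal paths in $Q$, each touching the boundary of $Q$, which carry exactly the prescribed numbers of stops. Assign stops to customers as in a plan. Minimize
$$\text{total length}+\lambda\,(\text{number of defects})+\sum_\gamma\|\partial(j_\gamma1_Q-\text{paths of class }\gamma)\|.$$
Let $\Gamma_Q$ be the expected optimum for a fresh Poisson sample and the data of $Q$.

The original plan restricted to $Q$ is feasible for this problem, once the $O(nq)$ stages that may touch no grid line are joined to one by doubled segments. These additions cost $o(q^2)$, because the mesh is bounded independently of $q$. For the same reason $\sum_{Q,\gamma}\omega_Q(\partial A_\gamma)=o(q^2)$. For large $s$, (5) applies to the auxiliary optimum, uniformly in the data. The other squares cover an area $O(\varepsilon q^2)$ and contain $O(\varepsilon q^2)$ customers in expectation.

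Lemma 4 and Markov's inequality therefore allow us to fix the original sample and the grid so that the properties of Step 1 hold and

$$\sum_{Q\text{ ordinary}}\Bigl(\Gamma_Q+\sum_\gamma\|\partial Z_Q(A_\gamma)\|\Bigr)+\sum_{Q\text{ other}}\bigl(\text{length}+\lambda\,\text{stops}+\lambda\,\text{area}\bigr)\le D+C\varepsilon q^2.\tag{7}$$

Here $D$ is the total length of the plan plus $\lambda$ times its number of defects.

*Step 3: Enlargement.* Put $q'=kq$, dilate the picture by $k$, and draw a new unit-intensity sample. Each dilated ordinary square consists of $k^2$ tiles of the original size. Solve the auxiliary problem in every tile, with the data of that square. In the other squares take $k$ copies of each dilated piece of path, repeat each of their stops $k$ times, and leave these stops unassigned.

For each class, add segments so that its boundary becomes $k$ times the dilated boundary of $A_\gamma$. The discrepancy consists of integer point masses. The length required is thus at most the sum of the norm terms in the tiles plus $k^2\sum_{Q\text{ ordinary}}\|\partial Z_Q(A_\gamma)\|$. So far, the expected length plus defect penalty is at most $k^2$ times the left side of (7).

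Next add to each class the closed perimeter of every tile in which it is listed. For large $s$ this costs at most $\varepsilon q'^2$. Use doubled segments to join each dilated ordinary square of the class, and each of its copied pieces, to one of its starting points. The number of these segments is independent of $k$, so they cost $o(q'^2)$.

Every component now contains a starting point. By Euler's theorem, a class with $n_\gamma$ original stages decomposes into $kn_\gamma$ trails, leading from its dilated starting points to its dilated endpoints.

*Step 4: Balancing the loads.* In each class the average number of stops per trail is at most $\mu=C_\varepsilon q'/n$. From each trail with more than $2b\mu$ stops, remove consecutive portions of $\lceil b\mu\rceil$ stops until at most $2b\mu$ remain, and bridge the gaps. There are at most $kn_\gamma/b$ portions. Attach them to distinct trails of the class. Every added segment has length at most $C_\varepsilon q'/n$, so the total cost is at most $C_\varepsilon q'^2/b$. No trail now has more than $4b\mu$ stops.

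Create $k$ vehicles for each original tour. Distribute the trails of each class among the corresponding vehicles by a uniformly random bijection, independently for different classes. Joining consecutive trails costs $O(q'/n)$ per vehicle.

For a given vehicle and sign, the numbers of stops in the successive stages are independent. Their variances are at most $4b\mu^2$, and their means are within $q'/n^2$ of $k$ times the original numbers. By the maximal inequality, all cumulative counts are within $d$ of $k$ times the original ones, where $Ed\le C_\varepsilon q'\sqrt{b/n}$. We may also take $d\ge4b\mu$. Split the sequence at the stage containing the middle of the original tour. Lemma 3 then makes it a tour of the required policy class, with $O(d)$ new defects.

*Step 5: Comparison.* The ends of a vehicle's path are within $O(q'/n^2)$ of the dilated original ends. For either sign, its stops can be transported to $k$ copies of the dilated original stops at cost $C_\varepsilon q'(d+q'/n)$. Indeed, $O(d)$ stops must cross each of the $n$ stage boundaries, and each class has diameter at most $C_\varepsilon q'/n$.

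By (1) and the formula for $\partial m$, the terms of the objective other than length and defects are therefore $k^2$ times the original ones, up to $C_\varepsilon(d+q'/n)$ per vehicle. Shortcutting a path to its stops does not increase (1). Hence, for large $k$,
$$h_{kq,\lambda,K}(e,j)\le a+C\varepsilon+C_\varepsilon\bigl(1/b+\sqrt{b/n}\bigr).$$
For capacities between $kq$ and $(k+1)q$, pad the tours with unassigned stops and enlarge the square. This costs $O(kq^2)=o(q'^2)$. Thus the limit in $q$ exists.

*Step 6: Large regions.* For disjoint squares $Q_i\subset Q$ of any orientation,
$$H(Q,j)\le\sum_iH(Q_i,j_i)+\lambda\,\#\Bigl(Q\setminus\bigcup_iQ_i\Bigr)+\Bigl\|\partial\Bigl(j1_Q-\sum_ij_i1_{Q_i}\Bigr)\Bigr\|.\tag{8}$$
Take $j_i=j$, and tile a square of side $K'q$ by squares of side $Kq$. A fraction $O(K/K')$ of its area remains. This proves convergence to $h_\lambda(j)=\inf_{K,R}h_{\lambda,K}(Re_1,Rj)$, with the stated uniformity.

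For convexity, let $j$ be a convex combination of $j'$ and $j''$. Assign these two values, in the corresponding proportions, to stripes parallel to $j'-j''$ of period $Pq$. The resulting field is $j+\nabla^\perp\psi$ with $|\psi|\le CPq$, where $\perp$ denotes a quarter turn. Integration by parts gives $\|\partial(1_Q\nabla^\perp\psi)\|\le CPK'q^2$. Tile the stripes and apply (8) with $K\ll P\ll K'$.

Finally, reversing all tours and all signs preserves costs and policy classes, and changes $m$ to $-m$. Hence $h_\lambda$ is even. □

THEOREM 2: For every $\lambda>0$,
$$h^{\rm df}_\lambda(0)=\sqrt2\,h^{\rm mix}_{\lambda/\sqrt2}(0)>0.$$

PROOF: A *half-tour* is an unsigned sequence of $q$ stops, with cost $\sum_{i<q}c_i$. Let $F(\theta,\lambda,K)$ be the expected minimum cost plus defect penalty of a plan of half-tours, for an unsigned Poisson sample of intensity $\theta$ in a square of side $Kq$. We claim that, for fixed $K$ and $\lambda$,

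$$EH^{\rm mix}(Q,0)=F(1,\lambda,K)+o(q^2),\qquad EH^{\rm df}(Q,0)=2F(\tfrac12,\lambda,K)+o(q^2).\tag{9}$$

Both lower bounds follow by deleting the middle edge of each tour and reversing its second half.

For the mixed upper bound, choose a nearly optimal plan of half-tours without looking at the signs. Discard one half-tour if their number is odd. Their $O(q)$ last stops can be paired at total length $O(q^{3/2})$, which joins them into sequences of $2q$ stops.

Now reveal the signs, using fair coins for the unassigned stops. The partial sums along a sequence have expected maximum modulus $O(\sqrt q)$. Lemma 3 turns the sequence into a tour at expected cost $O(\sqrt q)$, and its largest free space is also $O(\sqrt q)$ in expectation. The total length is $O(q^2)$ by Lemma 1, so the expected mass of the current is $O(q^{3/2})$.

For the deliveries-first upper bound, divide $Q$ into subsquares of side at most $\varepsilon q$. The *profile* of a plan of half-tours lists the number of stops and the number of last stops in each subsquare. Outside an event of exponentially small probability, only plans with $O(q)$ half-tours matter, and these have $q^{O(1)}$ profiles.

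The optimum for a fixed profile changes by at most $\lambda$ when a customer is added. By (4), all these optima are within $q^{3/2}$ of their means, again with exponentially small failure probability. The profile with the smallest mean is therefore nearly optimal for both the delivery sample and the back-haul sample. Use it for both, and join half-tours that end in the same subsquare. The joins cost $O(\varepsilon q^2)$. The signs of the stops balance in every subsquare, so $\|\partial m\|=O(\varepsilon q^2)$ as well. This proves (9).

A change of scale gives $F(\frac12,\lambda,K)=\sqrt2\,F(1,\lambda/\sqrt2,K/\sqrt2)$. Divide by the areas, and let first $q$ and then $K$ tend to infinity. This gives the identity.

For positivity, observe that with high probability $Q$ has at least $0.95|Q|$ customers, and all but $0.1|Q|$ of them have no neighbor within some absolute distance $c_1>0$. A plan with fewer than $0.05|Q|$ defects then serves at least $0.3|Q|$ such customers at central stops. By (2), all but one of these in each tour contribute at least $c_1/2$ to its cost. □

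## 4. THE FLOW OF FREE SPACE

Let $\mathcal W$ be white noise on the product of $[0,1]$ and the unit circle, the circle carrying its uniform probability measure. For a smooth even function $a$ on the circle, define the planar Brownian motion
$$B^a_t=\int_{[0,t]\times S^1}a(\theta)\,\theta\;d\mathcal W,$$
and write $B=B^1_1$. We work with the filtration generated by these processes.

Let $\mathcal G$ be the closed linear span, in $L^2$, of the vectors $\beta\,(B^a_{t'}-B^a_t)$ with $t<t'$, where $\beta$ is a smooth compactly supported function of finitely many values of the processes up to time $t$. Equivalently, $\mathcal G$ consists of the stochastic integrals whose integrand is an even scalar function times $\theta$. By martingale representation, and by splitting an integrand along $\theta$ and $\theta^\perp$, the square-integrable random vectors decompose orthogonally as
$$\mathbb R^2\oplus\mathcal G\oplus\{Y^\perp:Y\in\mathcal G\}.$$

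Call $h$ *admissible* if it is convex, even, 1-Lipschitz, and satisfies $h(j)\ge|j|$. Define
$$U_h(T)=\inf_{Y\in\mathcal G}E\,h\bigl(\sqrt T\,B+Y^\perp\bigr),\qquad g(p)=\inf_j\{h(j)-p\cdot j\}.$$
On the unit disk, $g$ is concave and even, with $0\le g\le g(0)=h(0)$. Outside it, $g=-\infty$. The noise is rotation invariant, so rotating $h$ does not change $U_h$.

LEMMA 5: For admissible $h$,
$$U_h(T)=\max\bigl\{E[\sqrt T\,P\cdot B+g(P)]:\ P\in\mathcal G,\ |P|\le1\bigr\}.$$

PROOF: The functional $Z\mapsto Eh(Z)$ is convex and continuous on $L^2$. Fenchel duality gives the formula with $P\in\mathbb R^2\oplus\mathcal G$. Replacing $P(\mathcal W)$ by $-P(-\mathcal W)$ preserves the objective and reverses the constant component. The average of these two vectors lies in $\mathcal G$ and is optimal by concavity. □

The following is a scalar form of Müller's truncation theorem [13].

LEMMA 6: Let $\psi$ be smooth and supported in $\Omega$, and put $\gamma=\int(|\nabla\psi|-1)^+$. There is a 1-Lipschitz function $v$ with $\int|\nabla v-\nabla\psi|\le C(\gamma^{1/4}+\gamma)$.

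PROOF: We may assume $\gamma>0$. Let $w$ be the Hardy–Littlewood maximal function of $(|\nabla\psi|-1)^+$, and let $\alpha=\min\{1/2,\gamma^{1/4}\}$. Join $x$ to $y$ by two segments, through a uniform point within distance $\alpha|x-y|$ of their midpoint. Averaging gives
$$|\psi(x)-\psi(y)|\le|x-y|\bigl(1+2\alpha+\alpha^{-2}(w(x)+w(y))\bigr).$$
Thus $\psi$ is $(1+4\alpha)$-Lipschitz on $\{w\le\alpha^3\}$, a set whose complement has area at most $C\gamma/\alpha^3$. Extend $\psi$ from this set with the same constant, and divide by $1+4\alpha$. □

Let $R_x$ be the rotation taking $e_1$ to $x/|x|$, and put
$$h(x,j)=\sqrt{\rho(x)}\,h\bigl(R_x^{-1}j/\sqrt{\rho(x)}\bigr),\qquad g(x,p)=\sqrt{\rho(x)}\,g(R_x^{-1}p).$$
Then $h(x,j)\ge p\cdot j+g(x,p)$. Also let $a_N=\sqrt{N\log N/(4\pi)}$ and $\zeta=\xi/a_N$.

THEOREM 3: Let $h$ be admissible and $T,\varepsilon>0$. There is a $\delta>0$ for which the following hold.

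(a) For large $N$ there is a random field $J$ on $\Omega$ such that
$$E\|\sqrt T\zeta-\partial J\|\le\varepsilon,\qquad E\int_\Omega h(x,J)\le\Lambda U_h(T)+\varepsilon,\qquad E\int_\Omega|\nabla J|\le N^{1/2-\delta}.$$

(b) With probability tending to $1$, there is a smooth $u$ with $|\nabla u|\le1-\delta$ and $|D^2u|\le N^{1/2-\delta}$ such that
$$\sqrt T\int u\,d\zeta+\int_\Omega g(x,\nabla u)\ge\Lambda U_h(T)-\varepsilon .$$

PROOF: *Random fields.* Embed a disk containing $\Omega$ and $0$ isometrically in a large flat square torus $\mathbb T$. Let $\chi$ be a smooth radial cutoff, equal to $1$ on the unit disk and to $0$ outside the disk of radius $2$. Summing over the nonzero frequencies of $\mathbb T$, put
$$\varphi^a_t(x)=\frac1{a_N|\mathbb T|}\sum_{i=1}^N\sigma_i\sum_{k\ne0}a\Bigl(\frac k{|k|}\Bigr)\chi\Bigl(\frac k{N^{t/2}}\Bigr)\frac{e^{\mathrm ik\cdot(x-X_i)}}{|k|^2},\qquad G^a_t=\nabla\varphi^a_t .$$
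Parseval's identity gives, for $0\le t<t'\le1$,

$$E\int|G^a_t|^2\le C,\qquad E\int|\nabla G^a_t|^2\le\frac{CN^t}{\log N},\qquad E\int|\varphi^a_{t'}-\varphi^a_t|^2\le\frac{CN^{-t}}{\log N}.\tag{10}$$

The multiplier $\chi(k/\sqrt N)$ changes a 1-Lipschitz function by at most $C/\sqrt N$. The zero frequency contributes $O(|\sum\sigma_i|/a_N)$. Hence

$$E\sup_{{\rm Lip}(u)\le1}\Bigl|\int u\,d\zeta-\int_{\mathbb T}\nabla u\cdot G^1_1\Bigr|\le\frac C{\sqrt{\log N}}.\tag{11}$$

Write $G^a_t(x)=a_N^{-1}\sum_i\sigma_i\mathcal K^a_t(x-X_i)$. By Poisson summation, the part of the kernel at frequencies of order $2^l$ is at most $C2^l(1+2^l|z|)^{-3}$. Therefore $|\mathcal K^a_t(z)|\le C/(|z|+N^{-t/2})$. By Parseval's identity,
$$\int_{\mathbb T}\mathcal K^a_t\otimes\mathcal K^{a'}_{t'}=\frac{\min(t,t')\log N}{4\pi}\int_{S^1}aa'\,\theta\otimes\theta+O(1).$$
The part of this integral outside any fixed neighborhood of $0$ is $O(1)$, and each summand of $G^a_t(x)$ is $O(1/\sqrt{\log N})$. By the central limit theorem, at every interior point $x$ of $\Omega$, the family $(G^a_t(x))$ converges in finite-dimensional distributions to $(\sqrt{\rho(x)}B^a_t)$. Outside $\Omega$ it converges to $0$.

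By (10), expected integrals of continuous functions of linear growth of these fields converge as well. In particular, the left side of (11) still tends to $0$ if the integral is taken over $\Omega$.

*Elementary fields.* Call
$$P(x,G)=\sum\beta\bigl(x,G_{\le t}(x)\bigr)\bigl(G^a_{t'}(x)-G^a_t(x)\bigr)$$
*elementary* if the sum is finite, all times are at most some $t_*<1$, and each $\beta$ is a smooth compactly supported function of $x\in{\rm int}\,\Omega$ and of finitely many fields with times at most $t$. Evaluated at $\sqrt{\rho(x)}B$ in place of $G$, such expressions are dense in $L^2(\Omega;\mathcal G)$.

An elementary field is almost a gradient. Indeed, put $\psi=\sum\beta\,(\varphi^a_{t'}-\varphi^a_t)$. The product rule, Cauchy–Schwarz, and (10) give

$$E\int|\nabla\psi-P(x,G)|\le\frac C{\sqrt{\log N}},\qquad E\int|\nabla[P(x,G)]|\le CN^{t_*/2}.\tag{12}$$

*Part (a).* Take a nearly optimal $Y$ in the definition of $U_h(T)$, and let $Y_x$ be its version for the function $h$ rotated by $R_x$. Approximate $\sqrt{\rho(x)}Y_x$ by an elementary $P$, take $t_*$ close to $1$, and put
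$$J=\sqrt T\,G^1_{t_*}+P(x,G)^\perp\quad\text{on }\Omega .$$
Since $\partial(\nabla^\perp\psi)=0$, the first assertion follows from (11), (12), and $E|B-B^1_{t_*}|\le\sqrt{1-t_*}$. The second follows from the Gaussian limit, and the third from (10) and (12).

*Part (b).* Fix a small $\eta>0$. Approximate the rotated versions of the optimizer in Lemma 5 by an elementary $P$. Let $\Pi$ be the projection onto the unit disk. Apply Lemma 6 to $\psi$, mollify at radius $N^{2\delta-1/2}$, and multiply by $1-\eta$. Here $\delta<\min\{\eta,(1-t_*)/4\}$. The resulting function $u$ obeys the required derivative bounds.

By (12) and the Gaussian limit, $\nabla u$ is as close as we wish to $(1-\eta)\Pi P(x,G)$ in expected $L^1(\Omega)$ distance. Both fields are bounded, so they are also close in $L^2$. The function $g$ is Lipschitz on the disk of radius $1-\eta$, and $g((1-\eta)p)\ge(1-\eta)g(p)$.

Now (10), (11), and the Gaussian limit show that the supremum, over the permitted $u$, of the expression in (b) has expectation at least $\Lambda U_h(T)-\varepsilon/2$ for large $N$. Resampling one customer changes this supremum by at most $C/a_N$. Its variance is therefore $O(1/\log N)$, by the Efron–Stein inequality. □

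## 5. LOWER BOUND

In this section and the next, $q=o(\sqrt N)$ and $T_N\to T<\infty$. In particular, $q\to\infty$.

Dilate the plane by $L=\sqrt N$, and let $W=L\mathcal E$ be the excess in the new units. By Lemma 2 and (3), $EW\le CN$. A test function $u$ becomes $Lu(\cdot/L)$, and the integral of this function against the dilated measure $\xi/q$ is $N\sqrt{T_N}\int u\,d\zeta$.

Given $\eta>0$, call a square of side $Kq$ *regular* if it lies in $L\Omega$ at distance at least $\eta L$ from the warehouse. If its center is $Lx_Q$, define $H(Q,j)$ using the actual customers, the direction $e=x_Q/|x_Q|$, and the penalty $\lambda/\sqrt{\rho(x_Q)}$. By (1), replacing $|z|$ with $e\cdot z$ changes the cost of a tour in $Q$ by $O(q^2/L)=o(q)$.

Put
$$\tilde h_{\lambda,K}(x,j)=\sqrt{\rho(x)}\;h_{\lambda,K\sqrt{\rho(x)}}\bigl(x/|x|,\ j/\sqrt{\rho(x)}\bigr).$$
By Theorem 1, this is at least $h_\lambda(x,j)$, and tends to it as $K\to\infty$, uniformly for bounded $j$. For any grid of mesh $Kq$, with $K$ and $M$ fixed,

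$$E\sum_{Q\text{ regular}}\ \sup_{|j|\le M}\bigl|H(Q,j)-|Q|\tilde h_{\lambda,K}(x_Q,j)\bigr|=o(N).\tag{13}$$

To see this, couple the sample with a Poisson sample of constant intensity in each square, changing $o(N)$ customers in expectation. Then use (5), a change of scale, and Theorem 1. The convergence of the means is uniform because $EH/|Q|$ is Lipschitz in the intensity, in $e$, and in $j$, uniformly in $q$.

THEOREM 4: For all $\lambda,\varepsilon>0$,
$$P\bigl(\mathcal E/\sqrt N<\Lambda U_{h_\lambda}(T)-\varepsilon\bigr)\to0 .$$

PROOF: Pad the routes of an optimal policy to tours, and let $A$ be their total current. Then $\partial A=\xi/q$. Spread each $c_i$ uniformly along its edge. This defines a measure $\mu$ of total mass $W$, which dominates $A$ by (2).

We first localize the tours. Discard those of cost above $q/\eta$; they contain at most $2\eta W$ customers. In every other tour, move the stops preceding $z_{\lceil\eta q\rceil}$ to that point, and leave them unassigned. Treat the other end symmetrically. This removes some edges and leaves the cost and current of the others unchanged. By (2), the trimmed tour has length at most $q/\eta^2$.

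A tour that loses a real customer by trimming has at least $(1-\eta)q$ real customers. Hence $O(\eta N)$ customers are lost in this way. Next discard the trimmed tours that still have a stop at the warehouse, which loses $O(q^2/\eta^4)=o(N)$ further customers in expectation. Each remaining tour has at most $2\eta q$ unassigned stops.

Lay an independent $(q/\eta^3,n)$-grid, with $n$ given by Lemma 4 for $M=1/\eta$ and tolerance $\eta$. Discard the tours that cross a grid line. Each does so with probability $O(\eta)$. We obtain a plan $S_Q$ in each square, with $O(\eta N)$ expected defects in total. Applying (2) to the removed edges gives
$$\mu(Q)\ge c(S_Q)+|A1_Q-m(S_Q)| .$$

Call $Q$ *good* if it is regular and $|A1_Q|\le|Q|/\eta$. For a good square, use $S_Q$ in the regional problem with $j=\bar A_Q$. By (13),

$$\mu(Q)\ge|Q|\,h_\lambda(x_Q,\bar A_Q)-{\rm err}_Q,\tag{14}$$

where ${\rm err}_Q\ge0$ comprises the defect penalty, the linearization error, the error in (13), and $\|\partial Z_Q(A)\|$. By (3), applied to the customers of $Q$,
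$$E\,\omega_Q(\partial A)=O\bigl(|Q|\sqrt{\log q}/q\bigr)=o(|Q|).$$
Lemma 4 therefore gives $E\sum{\rm err}_Q\le C_\lambda\eta N+o(N)$.

If $T>0$, take the dilated function $u$ of Theorem 3(b), with $h=h_\lambda$ and tolerance $\varepsilon/2$. Its second derivatives are at most $N^{-\delta}$, whereas $q=O(\sqrt{\log N})$. Its gradient thus varies by $o(1)$ on each square. If $T=0$, take $u=0$. In either case, (14) implies
$$\mu(Q)\ge\int_Q\nabla u\cdot dA+\int_Qg(z/L,\nabla u)\,dz-{\rm err}_Q-o(|Q|).$$

On every other square, $\mu(Q)\ge\int_Q\nabla u\cdot dA$. Those squares cover an expected area $O(\eta N)$ of $L\Omega$, and $g$ is bounded. Summing over all squares gives
$$W\ge\frac1q\int u\,d\xi+\int_{L\Omega}g(z/L,\nabla u)\,dz-{\rm err},$$
where ${\rm err}\ge0$ and $E\,{\rm err}\le C_\lambda\eta N+o(N)$.

With probability tending to $1$, the first two terms total at least $N(\Lambda U_{h_\lambda}(T)-3\varepsilon/4)$. For $T=0$ this holds because $g(0)=h_\lambda(0)=U_{h_\lambda}(0)$. Apply Markov's inequality and let $\eta\to0$. □

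Taking $T=0$ and using $EW\le CN$, we see that $h_\lambda(0)$ is bounded independently of $\lambda$. The increasing limit

$$h=\lim_{\lambda\to\infty}h_\lambda\tag{15}$$

is therefore finite and admissible. This is the *local cost* of the policy class, and we write $U=U_h$.

The convergence in (15) is locally uniform, and $0\le h-h_\lambda\le h(0)$. Since $h_\lambda(j)\ge|j|$, the nearly optimal vectors $\sqrt TB+Y^\perp$ for $h_\lambda$ have bounded first moments. Consequently $U_{h_\lambda}(T)\uparrow U(T)$.

## 6. UPPER BOUND

THEOREM 5: $\displaystyle\limsup_{N\to\infty}E\,\mathcal E/\sqrt N\le\Lambda U(T)$.

PROOF: Fix a small $\alpha>0$, and put $\lambda=\alpha^{-5}$. Call the first $N'=\lfloor N/(1+\alpha)\rfloor$ customers *main* customers, and the others the *reserve*. We use the notation of Section 5 for the main sample, with $L=\sqrt{N'}$. Note that $T_{N'}\to T$.

*Step 1: A plan for the main customers.* If $T>0$, let $J$ be the dilated field of Theorem 3(a) for $h_\lambda$. If $T=0$, let $J=0$; then $E\|\xi_{\rm main}/q\|=o(N')$ by (3). Take a grid of mesh $Kq$, and let $j_Q$ be the average of $J$ over $Q$. The gradient bound in Theorem 3(a) gives
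$$E\sum_{Q\text{ regular}}\int_Q|J-j_Q|=o(N').$$

In each regular square with $|j_Q|\le M$, take a nearly optimal plan for $H(Q,j_Q)$. Elsewhere take the empty plan, and bound the flow not carried by $|J|\le h_\lambda(z/L,J)$. This remaining area contains $O(\eta^2+1/M)N'$ customers in expectation.

Let $S$ be the union of these plans. Choose $\eta$ and the tolerance in Theorem 3 small, then $M$ large, and then $K$ large. By (13) and the triangle inequality, for large $N$,

$$E\Bigl[c(S)+\frac{\lambda\,{\rm def}(S)}{\max\sqrt\rho}+\|\xi_{\rm main}/q-\partial m(S)\|\Bigr]\le(\Lambda U(T)+\alpha)N'.\tag{16}$$

In particular, $E\,{\rm def}(S)\le C\alpha^5N'$, with $C$ independent of $\alpha$. The plan is independent of the reserve.

*Step 2: Repair.* Call a main customer *isolated* if it is farther than $2\alpha$ from every other main customer and from the boundary of $L\Omega$. The expected number of nonisolated customers is $O(\alpha^2N')$.

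Discard a tour if its cost exceeds $q/\alpha$, if it has more than $\alpha^4q$ unassigned stops, or if it serves more than $q/4$ nonisolated customers. The discarded tours contain $O(\alpha N')$ customers in expectation.

Each half of a remaining tour has at least $q/5$ central stops at isolated customers. The disks of radius $\alpha$ around isolated customers are disjoint. Each contains a reserve customer of a prescribed sign with probability at least $c_2\alpha^3$, where $c_2>0$ depends only on $\rho$. For different disks these events are negatively correlated.

By Chebyshev's inequality, with probability $1-o(1)$, at least $c_2\alpha^3q/10$ of these disks in the first half contain a reserve delivery, and as many in the second half contain a reserve back haul. Discard the tours for which this fails.

From each surviving tour delete the unassigned stops, and apply Lemma 3. It calls for $O(\alpha^4q)$ insertions, which for small $\alpha$ can be taken from the disks just described. The result is a feasible route of the required class. It serves only real customers, and no customer appears in two routes.

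Pair each deleted stop $z$ with an inserted customer $z'$ of the same sign. By Lemma 1, this replacement increases the cost plus the norm term in (16) by at most
$$2\alpha+\frac{r(z)-r(z')+|z-z'|}{q}\le\frac C\alpha .$$
The expected total increase is $O(\alpha^3N')$. Discarding a tour never increases the sum of those two terms, since $|m(\tau)|\le c(\tau)$.

*Step 3: The remaining customers.* Let $S'$ be the family of repaired routes, and let $Y$ consist of all main and reserve customers that it does not serve. Then $E|Y|\le C\alpha N'$, and
$$\xi_Y/q=\xi_{\rm main}/q-\partial m(S')+\xi_{\rm reserve}/q .$$
By (3) and the boundedness of $T_N$, the last term has expected norm $O(\sqrt\alpha\,N')$.

Serve $Y$ by the deliveries-first policy of Lemma 2. Its additive error has expectation $O(L\sqrt{\alpha N'})=O(\sqrt\alpha\,N')$. Together with (16), this gives
$$L\,E\,\mathcal E\le(\Lambda U(T)+C\sqrt\alpha)N'.$$
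Since $N'/L\le\sqrt N$, letting $\alpha\to0$ completes the proof. □

## 7. ANALYSIS OF THE DELIVERIES-FIRST RULE

Let $\kappa=\inf_{Y\in\mathcal G}E|B+Y^\perp|$. This constant is positive: in Lemma 5 take $h(j)=|j|$, and let $P$ be the value of $B^1$ stopped on reaching the unit circle or at time $1$. Then $E[P\cdot B]=E|P|^2>0$.

THEOREM 6: Let $N$ customers with unit requirements be drawn independently from a continuous positive density $\rho$ on a closed square. Let each be, independently, a delivery or a back-haul customer with probability $1/2$, and let $q=o(\sqrt N)$. For each policy class put
$$U(T)=\inf_{Y\in\mathcal G}E\,h\bigl(\sqrt T\,B+Y^\perp\bigr),$$
where $h$ is the local cost (15) of that class.

(a) If $\log N/(4\pi q^2)\to T<\infty$, then, in $L^1$,
$$\frac1{\sqrt N}\Bigl(V-\frac1q\sum_{i=1}^N|X_i|\Bigr)\longrightarrow U(T)\int\sqrt\rho .$$

(b) If $q=o(\sqrt{\log N})$, then for both classes, in $L^1$,
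$$\frac q{\sqrt{N\log N}}\Bigl(V-\frac1q\sum_{i=1}^N|X_i|\Bigr)\longrightarrow\frac\kappa{\sqrt{4\pi}}\int\sqrt\rho .$$

(c) If $\log N/(4\pi q^2)\to T\in[0,\infty]$, then $\mathcal E^{\rm df}/\mathcal E^{\rm mix}\to\Theta(T)$ in probability. The function $\Theta=U^{\rm df}/U^{\rm mix}$ extends continuously to $[0,\infty]$, depends neither on $\rho$ nor on the position of the warehouse, and satisfies
$$\Theta(0)=\sqrt2,\qquad\Theta(\infty)=1 .$$

PROOF: (a) The variable $\mathcal E/\sqrt N$ is nonnegative. By Theorem 4 and $U_{h_\lambda}\uparrow U$, it falls below $\Lambda U(T)-\varepsilon$ with vanishing probability. By Theorem 5, its expectation is at most $\Lambda U(T)+o(1)$. These facts imply convergence in $L^1$.

(b) Apply Theorem 3 with $h(j)=|j|$ and $T=1$, so that $g=0$ on the unit disk. The same reasoning gives $\|\xi\|/a_N\to\Lambda\kappa$ in $L^1$. By Lemma 2, $\mathcal E=\|\xi\|/q+O(\sqrt N)$, and $\sqrt N=o(a_N/q)$.

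(c) By Lemma 5, $U$ is Lipschitz in $\sqrt T$, and $U(T)\ge U(0)=h(0)$. Letting $\lambda\to\infty$ in Theorem 2 gives $h^{\rm df}(0)=\sqrt2\,h^{\rm mix}(0)>0$. Hence $\Theta$ is continuous on $[0,\infty)$, with $\Theta(0)=\sqrt2$.

Since $|j|\le h(j)\le|j|+h(0)$, both classes satisfy
$$\kappa\sqrt T\le U(T)\le\kappa\sqrt T+h(0).$$
Thus $\Theta(T)\to1$ as $T\to\infty$. The convergence of the ratio follows from (a) and (b). □

REMARK: In this model, Theorem 6 locates the range in which the design of [3] is optimal to second order. For $q=o(\sqrt{\log N})$, forming regions of one type and pairing them by an optimal assignment attains the leading term of the excess. For $\sqrt{\log N}\ll q\ll\sqrt N$, every deliveries-first policy, however its regions are chosen, has at least $\sqrt2-o(1)$ times the optimal excess, with probability tending to $1$.
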